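# Hidden States and Efficient Design with Data-Driven Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the auction model of Jehiel and Mierendorff, rational bidders compete with novices who infer from past data how rivals' bids relate to their own ex post value. We ask when any mechanism can allocate efficiently, if there are $K$ possible ex post values and signals are i.i.d. given one of $S\ge2$ hidden states. Both kinds of bidder have positive probability, transfers are unrestricted, and genericity refers to positive $C^1$ signal densities. Efficiency is generically attainable if and only if $S\ge 2K$. Approximate efficiency is generically attainable if and only if $S\ge K+1$. The welfare loss is generically bounded away from zero over all mechanisms if and only if $S=2$ or $S\le K-2$. For $K<S<2K$, payments bounded by $M$ generically bring the loss down to $O(M^{-(S-K)})$, and this rate is exact on a nonempty open set of environments.

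**Keywords:** Belief Formation, Correlated Types, Efficiency

**JEL Classification Numbers:** D44, D82, D90

## 1 Introduction

With private values and rational bidders, a seller who cares about efficiency need not know why the bidders' signals are correlated. The second-price auction works for every joint distribution.

Jehiel and Mierendorff (2021, 2024; henceforth JM) show that this changes when some bidders are novices. A novice sees the bids and ex post values of earlier auctions, but not the signals. She estimates the distribution of rivals' bids given her own ex post value, and combines this estimate with her signal. Under correlation she then treats those bids as news about her value. JM prove that, with two bidders and at least three ex post values, no smooth auction with one-dimensional bids is efficient for a generic prior. They suggest that richer mechanisms might succeed by eliciting beliefs.

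Whether beliefs can be used in this way depends on the source of the correlation. A familiar source is a market condition that nobody observes, such as boom or slump. Suppose there are $S$ such conditions and $K$ possible ex post values. *How many hidden states does it take before some mechanism is efficient?* The question has no counterpart with rational bidders. It arises here because a novice sorts her data into $K$ classes, so her belief about the state is a mixture of $K$ fixed distributions.

We find three sharp thresholds. They do not depend on the number of bidders or on the share of novices, provided both kinds of bidder are present. Exact efficiency is generic precisely when $S\ge2K$. Approximate efficiency is generic precisely when $S\ge K+1$. A loss bounded away from zero over all mechanisms is generic precisely when $S=2$ or $2\le S\le K-2$. Since one state means independence, the designer succeeds with one state, generically fails with two, and generically succeeds again with many.

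The intuition is geometric. The beliefs of rational bidders and those of novices form two sets of dimension at most $K-1$ in a simplex of dimension $S-1$. Where the sets are apart, side bets can sort bidders into payment rules that suit them. Where they meet, a novice and a rational bidder evaluate every payment rule alike, and the one with the lower value may be willing to pay more for winning. For $K<S<2K$, the types at which the sets meet have codimension $S-K$. Bets of size $M$ separate beliefs that are about $1/M$ apart, which explains a loss of order $M^{-(S-K)}$.

The negative results use incentive constraints only. The mechanisms in the positive results satisfy interim participation, but they depend on the environment and may run a deficit.

Section 2 sets up the model and Section 3 gives two examples. Section 4 contains the theorems. Section 5 discusses homogeneous populations and priors without hidden states.

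### Related literature

The closest work is JM, whose behavioral model builds on Jehiel (2005) and is adopted here unchanged. Section 5.3 of their 2021 version leaves implementation by general mechanisms open. Our negative results cover all mechanisms and bound the loss, but they concern hidden-state priors, which are not generic among all priors. Proposition 4 treats the unrestricted class.

The use of bets on rivals' reports goes back to Crémer and McLean (1988). Miller, Pratt, Zeckhauser and Johnson (2007) use scoring rules to obtain nearly truthful behavior with continuous types when different types have different beliefs. Neeman (2004) and Heifetz and Neeman (2006) stress that such methods need beliefs to determine preferences. Gizatulina and Hellwig (2014) show by embedding arguments that this property is generic, and the dimension count behind the sufficiency of $2K$ states is of their kind. Here, however, novices' beliefs are generated by the true prior and cannot be perturbed separately. Nor is a coincidence of beliefs in itself an obstacle to efficiency, so necessity needs its own argument.

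The lower bounds apply two known tools to types with equal or nearby beliefs. One is monotonicity (Rochet, 1987; see Bergemann, Morris and Takahashi, 2012, on efficient auctions with belief types). The other is the integrability argument of Jehiel and Moldovanu (2001).

## 2 Model

**Valuations.** One object is offered to $n\ge2$ bidders. Ex post values lie in $V=\{v^1,\dots,v^K\}$, where $K\ge2$ and $0=v^1<\dots<v^K=1$. Write $v=(v^1,\dots,v^K)$ and $D=\operatorname{diag}(v)$. Bidder $i$ has a type $\theta_i\in\Theta=\Delta V$. Given $\theta_i$, her value $v_i$ has distribution $\theta_i$ and is independent of everything else. Her interim value is $w_i=w(\theta_i)=v\cdot\theta_i$. Lebesgue measure on $\Theta$ is denoted by vol, the Euclidean norm by $|\cdot|$, and a vector of ones by $\mathbf 1$.

**Hidden states.** There is an unobserved state $s\in\{1,\dots,S\}$, with $S\ge2$. An *environment* is a $C^1$ map $g:\Theta\to(0,\infty)^S$ with $\sum_s\int g_s=1$. State $s$ has probability $\rho_s=\int g_s$. Given $s$, the types are i.i.d. with density $g_s/\rho_s$. Environments carry the $C^1$ topology, and a property is *generic* if it holds on an open dense set.

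Let $\bar g=\sum_s g_s$ and $W_i=\max_{j\ne i}w_j$. Define
$$
\beta_s(\theta)=\frac{g_s(\theta)}{\bar g(\theta)},\qquad
A_{sk}=\frac{\int\theta^k g_s}{\int\theta^k\bar g},\qquad
R_s(b)=\mathbb P[W_i\le b\mid s].
$$
Thus $\beta(\theta)$ is the distribution of the state given $\theta_i=\theta$, and column $k$ of $A$ is its distribution given $v_i=v^k$. The map $R:[0,1]\to\mathbb R^S$ is Lipschitz, is $C^1$ on $(0,1)$, and has $R(0)=0$.

**Mechanisms.** A mechanism consists of arbitrary measurable message spaces, a measurable allocation rule with $q_i\ge0$ and $\sum_iq_i\le1$, and measurable payments $p_i\in\mathbb R$. Bidder $i$'s payoff is $v_iq_i-p_i$.

**Rational bidders and novices.** Each bidder is rational ($r$) with probability $\lambda\in(0,1)$ and a novice ($m$) otherwise, independently of everything else. A *generalized type* is $t=(\theta,r)$ or $t=(\theta,m)$. A strategy is a measurable map from generalized types to messages.

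Rational bidders have correct expectations. As in JM, a novice of type $\theta$ gives probability $\theta^k$ to $v_i=v^k$. In that event she expects the rivals' messages to follow their true distribution conditional on $v_i=v^k$ alone.

Fix the rivals' strategies. Each message of bidder $i$ yields vectors $Q\in[0,1]^S$ and $P\in\mathbb R^S$, which list her winning probability and expected payment in each state. Given $s$, the rivals' messages are independent of $(\theta_i,v_i)$. Hence type $t$ values the message at
$$
x(t)\cdot Q-y(t)\cdot P,\qquad
(x(t),y(t))=\begin{cases}(w(\theta)\beta(\theta),\ \beta(\theta))&\text{if }t=(\theta,r),\\ (AD\theta,\ A\theta)&\text{if }t=(\theta,m).\end{cases}\tag{1}
$$
We call $y(t)$ the *belief* of $t$.

**Equilibrium.** In a *Data-Driven Equilibrium*, each message has finite expected payments and every generalized type maximizes (1). The *loss* of an equilibrium is
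$$L=\mathbb E\Big[\max_iw_i-\sum_iq_iw_i\Big].$$
Let $\ell(g)$ be the infimum of $L$ over all mechanisms and their equilibria. Let $\ell(g,M)$ be the same infimum subject to $|p_i|\le M$ for all $i$.

**Definition 1.** An environment *admits efficiency* if some equilibrium of some mechanism has $L=0$. It *admits approximate efficiency* if $\ell(g)=0$. It *has an efficiency gap* if $\ell(g)>0$.

## 3 Two Ex Post Values

Let $n=K=2$, and identify a type with the probability $\theta\in[0,1]$ of the high value. In both examples $\theta$ has a uniform marginal.

**Example 1 (three states).** Let
$$\beta(\theta)=\tfrac14\big(1+(1-\theta)^2,\ 1+2\theta(1-\theta),\ 1+\theta^2\big).$$
A novice's belief is $y=\frac1{24}(9-2\theta,\,8,\,7+2\theta)$, so $y_2=\frac13$ and $|y_3-y_1|\le\frac1{12}$. A rational belief with $\beta_2=\frac13$ has $|\beta_3-\beta_1|=\frac1{4\sqrt3}>\frac1{12}$. No rational bidder therefore shares a belief with a novice.

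The designer can attach to the second-price rule a choice of bets that attracts every rational bidder and no novice. Novices get a separate rule that corrects their bias. By Proposition 1 below, this environment admits efficiency.

**Example 2 (two states).** Let $\beta_2(\theta)=(1+\theta^2)/4$. A novice $\theta'$ gives state 2 probability $(7+2\theta')/24$. She agrees with the rational type $\theta$ when $\theta'=3\theta^2-\frac12$. The two types coincide at $\theta^*=(1+\sqrt7)/6$, and $\theta'<\theta$ when $\theta$ is slightly below $\theta^*$.

Against a truthful rival in a second-price auction, a novice $\theta$ who bids $\theta$ perceives the marginal gain $\theta(1-\theta)(3\theta^2-1)/32$ from bidding more. This is positive at $\theta^*$. So just below $\theta^*$ the novice has the lower value, yet she would pay more than her rational twin to beat rivals with values between $\theta'$ and $\theta$. No bet separates the two. By Proposition 2 below, this environment has an efficiency gap.

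## 4 General Mechanisms

Fix $n\ge2$, $K\ge2$, $V$, $S\ge2$ and $\lambda\in(0,1)$.

**Theorem 1.**

*(a) Generic environments admit efficiency if and only if $S\ge2K$.*

*(b) Generic environments admit approximate efficiency if and only if $S\ge K+1$.*

*(c) Generic environments have an efficiency gap if and only if $S=2$ or $S\le K-2$.*

*More precisely, the following table holds. "Either" means that the property holds on one nonempty open set of environments and fails on another.*

| Number of states | Efficiency | Approximate efficiency |
|---|---|---|
| $S=2$ or $S\le K-2$ | generically fails | generically fails |
| $\max\{3,K-1\}\le S\le K$ | either | either |
| $K+1\le S\le 2K-1$ | either | generically holds |
| $S\ge2K$ | generically holds | generically holds |

The second theorem measures the stakes needed in the third row.

**Theorem 2.** *Let $K<S<2K$. For generic $g$, $\ell(g,M)=O(M^{-(S-K)})$ as $M\to\infty$. For every $g$ in a nonempty open set, there are $c,C>0$ such that*
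$$cM^{-(S-K)}\le\ell(g,M)\le CM^{-(S-K)}\quad\text{for all large }M.$$

### 4.1 Proof of Theorems 1 and 2

The lemmas and propositions are proved in the Appendix. Positive constants $c$ and $C$ may change from line to line. They depend on the fixed parameters and on $g$, but not on the mechanism unless we say so.

**Regular environments.** Call $g$ *regular* if:

- (R1) the functions $R_1,\dots,R_S$ are linearly independent;
- (R2) $A$ has rank $\min\{K,S\}$, and its first and last columns differ;
- (R3) if $S\le K-1$, then $v$ is not in the row space of $A$; and if $S\le K-2$, then the first row of $AD$ is not in the span of $v$ and the rows of $A$.

**Lemma 1.** *The regular environments form an open dense set.*

**Sorting the bidders.** Imagine offering a menu of pairs $(b,P)$, where the bid $b$ is promised the winning probabilities $R(b)$. If some types do not bid their interim values, awarding the object to the highest bid breaks this promise. The next lemma keeps the promise at a cost proportional to the mass of those types.

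**Lemma 2.** *Assume (R1). Let $t\mapsto(b(t),P(t))\in[0,1]\times\mathbb R^S$ be bounded and measurable. Suppose that, for each $t$, the choice $t'=t$ maximizes $x(t)\cdot R(b(t'))-y(t)\cdot P(t')$. Let $\eta=\mathbb P[b(t_i)\ne w_i]$. Then some mechanism with payments bounded by $C\sup_t|P(t)|$ has an equilibrium with $L\le C\eta$.*

A novice's bias can be corrected by payments under the following condition:

- (N) Either $S\ge K$, or $S=K-1$ and all entries of $ADz$ are positive, where $z$ is the vector with $Az=0$ and $v\cdot z=1$.

**Lemma 3.** *Let $g$ be regular and satisfy (N). There is a continuous $P^m:[0,1]\to\mathbb R^S$ such that, for every $\theta$, the bid $b=w(\theta)$ maximizes $AD\theta\cdot R(b)-A\theta\cdot P^m(b)$.*

Rational bidders must be drawn away from this rule. How easily that is done depends on
$$d(\theta)=\operatorname{dist}(\beta(\theta),A\Theta),$$
the distance from their belief to the set of novice beliefs.

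**Proposition 1.** *Let $g$ be regular and satisfy (N). For all large $M$, some mechanism with payments bounded by $M$ has an equilibrium with*
$$L\le C\operatorname{vol}\{\theta:d(\theta)\le C/M\},$$
*in which every generalized type expects a nonnegative payoff. In particular, $g$ admits efficiency if $\min d>0$.*

**Lemma 4.** *If $S>K$, then generically $\operatorname{vol}\{d\le\delta\}=O(\delta^{S-K})$ as $\delta\to0$. If $S\ge2K$, then generically $\min d>0$.*

**Lemma 5.** *If $S\ge\max\{3,K-1\}$, there is a nonempty open set of regular environments that satisfy (N) and $\min d>0$.*

**Bidders who cannot be sorted.** For the lower bounds, fix a bidder and let $(Q(t),P(t))$ be the vectors that type $t$ obtains in a given equilibrium.

**Lemma 6.** *In every equilibrium of every mechanism,*
$$\int_\Theta\Big(|Q(\theta,r)-R(w(\theta))|^2+|Q(\theta,m)-R(w(\theta))|^2\Big)d\theta\le CL .$$

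To formalize Example 2, put
$$\Gamma(b,\theta')=(AD\theta'-bA\theta')\cdot\big(R(w(\theta'))-R(b)\big).$$
Let $H$ be the affine hull of $A\Theta$, let $\Pi$ be the orthogonal projection onto $H$, and let $u(\theta)=\beta(\theta)-\Pi\beta(\theta)$. For regular $g$, the dimension of $H$ is $\min\{K,S\}-1$, and $u$ takes values in a space of dimension $(S-K)^+$. In particular, $u\equiv0$ when $S\le K$.

**Definition 2.** A *conflict* is a pair $(\theta,\theta')$ of interior types with $\beta(\theta)=A\theta'$ and $\Gamma(w(\theta),\theta')<0$. It is *nondegenerate* if the derivatives of $\Pi\beta$ and $u$ at $\theta$ have ranks $\min\{K,S\}-1$ and $(S-K)^+$.

**Proposition 2.** *The regular environments with a nondegenerate conflict form an open set, and none of them admits efficiency. If $S\le K$, each has an efficiency gap. If $S>K$, each satisfies $\ell(g,M)\ge cM^{-(S-K)}$ for large $M$.*

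**Lemma 7.** *The set in Proposition 2 is nonempty if $S\le2K-1$. It is dense if $S=2$.*

**Few states.** When $S\le K-2$, whole planes of novice types share one belief. Within such a plane, the designer faces the integrability problem of Jehiel and Moldovanu (2001).

**Proposition 3.** *If $S\le K-2$, every regular environment has an efficiency gap.*

**Conclusion of the proof.** Lemmas 1 and 4 and Proposition 1 give the entries "generically holds" and the upper bound in Theorem 2. The first row of the table follows from Lemma 1 and Proposition 3 when $S\le K-2$, and from Lemma 7 and Proposition 2 when $S=2$.

For each entry "either," Lemma 5 and Proposition 1 give an open set on which the property holds. Lemma 7 and Proposition 2 give one on which it fails. For $K<S<2K$, intersecting the latter set with the open dense set of Lemma 4 gives the two-sided bound in Theorem 2. ∎

## 5 Discussion and Extensions

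### 5.1 Homogeneous populations

If all bidders are rational, the second-price auction is efficient. If all are novices and $S\ge K$, Lemmas 1–3 give an efficient mechanism generically, since nobody needs to be sorted. Hence, for $K\le S<2K$, there is an open set of environments in which each population alone can be served efficiently but no mixture can. Proposition 3 is different: its proof uses only the novices' incentives and remains valid when $\lambda=0$.

### 5.2 Priors without hidden states

The sorting argument also answers the implementation question in Section 5.3 of JM (2021), which corresponds to unlimited $S$.

**Proposition 4.** *Let $n=2$, and give the symmetric, continuous, positive densities on $\Theta^2$ the uniform topology. For an open dense set of such priors, some mechanism with unrestricted transfers has an efficient Data-Driven Equilibrium.*

Theorem 1 shows that this conclusion does not extend to markets in which the correlation comes from a few hidden states.

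## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Regularity survives small changes in $A$ and uniformly small changes in $R$, so it is an open condition. It is unaffected by rescaling $g$, so for density we may ignore the normalization.

Fix $0<b_1<\dots<b_S<1$. Condition (R1) holds if the matrix with entries $(\int_{w\le b_l}g_s)^{n-1}$ is nonsingular. After multiplying column $k$ by $\int\theta^k\bar g$, conditions (R2) and (R3) follow from the nonvanishing of polynomials in the numbers $\int\theta^kg_s$. Each of the arrays $(\int_{w\le b_l}g_s)$ and $(\int\theta^kg_s)$ is a surjective linear function of $g\in C^1(\Theta,\mathbb R^S)$. It therefore suffices that the polynomials are not identically zero.

This is clear for (R1) and (R2). For (R3), take $A_{sk}=(v^k)^{S+1-s}$ for $s<S$, and choose the last row so that the columns sum to one. These rows and $v$ span the polynomials of degree at most $S$, evaluated on $V$. The first row of $AD$ adds degree $S+1$. Vandermonde's determinant gives the required ranks. ∎

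### A.2 Proof of Lemma 2

By (R1), the matrix $(R_s(b_l))$ is invertible for some $b_1,\dots,b_S$. Linear combinations of the indicators $1\{W_i\le b_l\}$ then give a bounded $\varphi:[0,1]\to\mathbb R^S$ with $\mathbb E[\varphi_{s'}(W_i)\mid s]=1\{s=s'\}$.

Let $\tilde R_s(b)=\mathbb P[\max_{j\ne i}b(t_j)<b\mid s]$. Since $W_i$ has no atoms, $|R_s-\tilde R_s|\le(n-1)\eta/\rho_s$. Hence $|(R-\tilde R)(b)\cdot\varphi|\le C_0\eta$ for a constant $C_0$. Put $\varepsilon=2nC_0\eta$. If $\varepsilon\ge1$, the mechanism that does nothing has $L\le\varepsilon$.

Otherwise, ask for generalized types, compute $W_i$ from the reports, and set
$$
q_i=(1-\varepsilon)\Big[1\{b(t_i)>\max_{j\ne i}b(t_j)\}+(R-\tilde R)(b(t_i))\cdot\varphi(W_i)\Big]+\frac{\varepsilon}{2n},
$$
$$
p_i=(1-\varepsilon)P(t_i)\cdot\varphi(W_i).
$$
The correction term is at most $\varepsilon/(2n)$ in absolute value, so $q_i\ge0$ and $\sum_iq_i\le1$.

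Against truthful rivals, the report $t'$ yields winning probabilities $(1-\varepsilon)R(b(t'))+\frac{\varepsilon}{2n}\mathbf 1$ and payments $(1-\varepsilon)P(t')$. So truthful reporting is an equilibrium. With probability at least $1-n\eta$, all bids $b(t_j)$ equal the interim values. In that event the highest value almost surely receives allocation probability at least $1-\varepsilon$. Thus $L\le\varepsilon+n\eta$. ∎

### A.3 Proof of Lemma 3

Let $\kappa(b)=b$ if $S\ge K$, and $\kappa(b)=ADz\cdot R(b)$ if $S=K-1$. In both cases $\kappa$ is continuous and nondecreasing, so $\Phi(b)=\int_0^b\kappa$ is convex. Consider the equation
$$A^\top P^m(b)=DA^\top R(b)-\kappa(b)(v-b\mathbf 1)-\Phi(b)\mathbf 1 .$$
It is solvable if the right side is orthogonal to $\ker A$. For $S\ge K$ the kernel is zero. For $S=K-1$ it is spanned by $z$, and orthogonality follows from $v\cdot z=1$ and $\mathbf 1\cdot z=\mathbf 1\cdot Az=0$. The pseudoinverse gives a continuous solution.

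The novice's payoff from $b$ is then $\Phi(b)+\kappa(b)(w(\theta)-b)$. By convexity, it is maximized at $b=w(\theta)$. ∎

### A.4 Proof of Proposition 1

Let $P^r(b)=\int_0^b a\,dR(a)$ be the second-price payments. Under $P^r$, a rational type's payoff from $b$ is $\int_0^b(w(\theta)-a)\,d(\beta(\theta)\cdot R)(a)$, which is maximized at $b=w(\theta)$. Let $C_1$ bound $|x(t)\cdot R(b)-y(t)\cdot P(b)|$ over all $t$, all $b$, and $P\in\{P^r,P^m\}$.

Let $h(e)=\max_{y\in A\Theta}e\cdot y$. For $N>0$, offer the compact menu of all pairs
$$
\big(b,\ P^m(b)\big)\qquad\text{and}\qquad\big(b,\ P^r(b)+(2C_1+Nh(e))\mathbf 1-Ne\big),
$$
with $b\in[0,1]$, $e\in\mathbb R^S$ and $|e|\le1$. Since $A\Theta$ is compact and convex,
$$\max_{|e|\le1}\big(e\cdot y-h(e)\big)=\operatorname{dist}(y,A\Theta).$$
So the best option of the second kind gives the best second-price payoff plus $N\operatorname{dist}(y(t),A\Theta)-2C_1$.

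For a novice this total is at most $-C_1$. An option of the first kind with $b=w(\theta)$ is therefore optimal for her. For a rational type with $d(\theta)\ge4C_1/N$ the total is at least $C_1$, so an option of the second kind with $b=w(\theta)$ is optimal. Give these types such options, and give the remaining rational types any optimal option. The measurable maximum theorem allows a measurable choice.

Lemma 2 now applies with $\eta\le C\operatorname{vol}\{d<4C_1/N\}$ and $\sup|P|\le C(1+N)$. Every type's equilibrium payoff is at least $-C_1$, so a lump sum $C_1$ makes it nonnegative. Take $N$ to be a small fixed multiple of $M$. ∎

### A.5 Proof of Lemma 4

For regular $g$, let the columns of the $S\times(S-K)$ matrix $Z$ be an orthonormal basis of $\ker A^\top$. Then $|Z^\top g(\theta)|\le\bar g(\theta)d(\theta)$. Call $g$ *transversal* if the derivative of $Z^\top g$ has rank $S-K$ at each of its zeros in $\Theta$. This does not depend on the basis. It is an open condition, because $\Theta$ is compact and $Z$ can locally be chosen continuous in $g$.

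Let $g$ be transversal. If $S\ge2K$, then $S-K>\dim\Theta$, so there are no zeros and $\min d>0$. Otherwise, near each zero, the components of $Z^\top g$ are $S-K$ coordinates of a $C^1$ chart (extend $g$ at boundary points). Compactness gives $\operatorname{vol}\{|Z^\top g|\le\delta\}=O(\delta^{S-K})$, and the same bound follows for $d$.

It remains to prove density. Start from a regular $g$ with polynomial components; such environments are dense. Evaluation at a point is not a linear combination of the functionals $\psi\mapsto\int\theta^k\psi$. So for each point of $\Theta$, some polynomial is nonzero there and is annihilated by all $K$ functionals. By compactness, finitely many such polynomials $\psi_1,\dots,\psi_J$ have no common zero in $\Theta$. Put
$$g^a=g+\sum_j\psi_jZa_j,\qquad a_j\in\mathbb R^{S-K}.$$
For small $a$, this is a regular environment *with the same matrix $A$*.

The map $(\theta,a)\mapsto Z^\top g(\theta)+\sum_j\psi_j(\theta)a_j$ is a smooth submersion for $\theta$ in a neighborhood of $\Theta$. The parametric transversality theorem states that zero is then a regular value of its section at almost every $a$. Hence $g^a$ is transversal for arbitrarily small $a$. ∎

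### A.6 Proof of Lemma 5

Since $S\ge3$, there are orthonormal $e,e'\in\mathbb R^S$ orthogonal to $\mathbf 1$. Let $\bar g$ be uniform and
$$\beta(\theta)=\tfrac1S\mathbf 1+\tfrac1{2S}\big(e\cos Nw(\theta)+e'\sin Nw(\theta)\big).$$
Every rational belief is at distance $1/(2S)$ from $\mathbf 1/S$. By the Riemann–Lebesgue lemma, every column of $A$ tends to $\mathbf 1/S$ as $N\to\infty$. So $\min d>0$ for large $N$. This condition is open, and by Lemma 1 we may perturb $g$ to be regular. That settles the case $S\ge K$.

If $S=K-1$, take this regular $g$, keep $\bar g$, and replace $\beta$ by $(1-\tau)\rho+\tau\beta$ with $\tau\in(0,1)$. Then $A$ becomes $(1-\tau)\rho\mathbf 1^\top+\tau A$, which has the same kernel, and $d$ becomes $\tau d$. The vector $ADz$ becomes $(1-\tau)\rho+\tau ADz$, which is positive for small $\tau$. So (N) and $\min d>0$ hold on a neighborhood of the new environment. Intersect that neighborhood with the regular environments. ∎

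### A.7 Proof of Lemma 6

Let $\Lambda=\max_jw_j-\sum_jq_jw_j$. Since $\sum_jq_jw_j\le q_iw_i+(1-q_i)W_i$,
$$\Lambda\ge|w_i-W_i|\,\big|q_i-1\{w_i>W_i\}\big|.$$
Given $s$, the variable $W_i$ is independent of $t_i$ and has a bounded density. Splitting on the event $|w_i-W_i|\le\gamma$ gives, for every $\gamma>0$,
$$|Q_s(t_i)-R_s(w_i)|\le C\gamma+\mathbb E[\Lambda\mid t_i,s]/\gamma .$$
Minimizing over $\gamma$ gives $|Q_s(t_i)-R_s(w_i)|^2\le4C\,\mathbb E[\Lambda\mid t_i,s]$. Take expectations, and use $\min_{s,\theta}g_s(\theta)>0$ and $\lambda\in(0,1)$. ∎

### A.8 Proof of Proposition 2

Let $(\theta_0,\theta_0')$ be a nondegenerate conflict.

**Step 1: openness.** At the conflict, the derivative of $(\theta,\theta')\mapsto\beta(\theta)-A\theta'$ maps onto $\mathbf 1^\perp\subset\mathbb R^S$. Indeed, $\theta'$ supplies the directions parallel to $H$, and the rank condition on $u$ supplies the rest. By the implicit function theorem, every nearby environment has a nearby zero. The inequality $\Gamma<0$ and the maximal ranks persist.

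**Step 2: pairing the types.** The maps $\theta\mapsto\Pi\beta(\theta)$ and $\theta'\mapsto A\theta'$ are submersions into $H$ at $\theta_0$ and $\theta_0'$, where they take the same value. By the local normal form of a submersion, there is a $C^1$ diffeomorphism $\sigma$ from a neighborhood $U$ of $\theta_0$ onto a neighborhood of $\theta_0'$ with $\sigma(\theta_0)=\theta_0'$ and $A\sigma(\theta)=\Pi\beta(\theta)$.

Fix any equilibrium. For $\theta\in U$, use unprimed symbols for the type $(\theta,r)$ and primed symbols for $(\sigma(\theta),m)$. Then $y-y'=u(\theta)$. Shrink $U$, independently of the equilibrium, so that the Jacobian of $\sigma$ is bounded away from zero and, for some $\gamma>0$,
$$(x'-x)\cdot(R(w')-R(w))\le-\gamma\quad\text{on }U.$$
Neither type gains from the other's message. Adding the two inequalities gives
$$(x'-x)\cdot(Q'-Q)\ge-u(\theta)\cdot(P'-P).$$
Let $U^*=\{\theta\in U:|u(\theta)\cdot(P'-P)|\le\gamma/2\}$. Since $|x'-x|\le2$, the last two displays imply
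$$|Q-R(w)|+|Q'-R(w')|\ge\gamma/4\quad\text{on }U^*.$$
Lemma 6 and a change of variables yield
$$L\ge c\operatorname{vol}(U^*).\tag{2}$$

**Step 3: the bounds.** If $S\le K$, then $u\equiv0$ and $U^*=U$, so (2) gives a gap.

If $S>K$ and payments are bounded by $M$, then $U^*$ contains $\{\theta\in U:|u(\theta)|\le\gamma/(4\sqrt S M)\}$. The map $u$ is a submersion that vanishes at $\theta_0$. So this set has volume at least $cM^{-(S-K)}$ for large $M$.

**Step 4: unbounded payments.** We show that $L>0$ in every equilibrium. Constants in this step may depend on the equilibrium.

Let $Y$ be the convex hull of $\beta(\Theta)$; it contains all beliefs. The belief $y_0=A\theta_0'$ is the mean of $\beta$ under a positive density on $\Theta$, so it lies in the relative interior of $Y$. Hence, for some $\delta>0$, all points of the affine hull of $Y$ within $2\delta$ of $y_0$ lie in the convex hull of finitely many beliefs $\beta(\theta_l)$.

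The rational types $\theta_l$ have finite equilibrium payoffs and can imitate any $t$. Therefore $\beta(\theta_l)\cdot P(t)\ge-C$ for all $l$ and $t$, and the same bound holds for all convex combinations of these beliefs. On the other hand, every type could send one fixed message, so $y(t)\cdot P(t)\le C$ for all $t$.

Let $|y(t)-y_0|\le\delta$, and let $e$ be a unit vector parallel to $Y$. Applying the lower bound to $y(t)\pm\delta e$ gives $|e\cdot P(t)|\le2C/\delta$. The vector $u(\theta)=y-y'$ is parallel to $Y$ and tends to zero as $\theta\to\theta_0$. So $U^*$ contains a neighborhood of $\theta_0$, and (2) gives $L>0$. ∎

### A.9 Proof of Lemma 7

For $0<w(\theta)<1$, define the novice's bias
$$B(\theta)=(AD\theta-w(\theta)A\theta)\cdot R'(w(\theta)).$$
For interior $\theta^*$, as $(b,\theta')\to(w(\theta^*),\theta^*)$,
$$\Gamma(b,\theta')=(w(\theta')-b)\big(B(\theta^*)+o(1)\big).\tag{3}$$
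Let $T=\{\xi\in\mathbb R^K:\mathbf 1\cdot\xi=0\}$ be the tangent space of $\Theta$.

**Existence for $S\le2K-1$.** Take any regular $g$, and let $A_1$ and $A_K$ be the first and last columns of $A$. As in the proof of Lemma 6 of JM (2021), consider the types $\theta=(1-b,0,\dots,0,b)$. For them, $B(\theta)=b(1-b)(A_K-A_1)\cdot R'(b)$. By (R1), (R2) and $R(0)=0$, this is not identically zero.

By continuity, $B(\theta_0')\ne0$ at some interior $\theta_0'$. By (3), $\Gamma(b_0,\theta_0')<0$ for some $b_0\in(0,1)$. Pick an interior $\theta_0$ with $w(\theta_0)=b_0$. We modify $\beta$ near $\theta_0$ so that it passes through $A\theta_0'$.

Split $\mathbf 1^\perp\subset\mathbb R^S$ into the direction space of $H$ and its orthogonal complement. Both have dimension at most $K-1$, because $S\le2K-1$. So there is a linear map $F:T\to\mathbf 1^\perp$ whose projection to each of the two spaces is onto. Scale $F$ so that $A\theta_0'+F\xi$ is positive for $|\xi|\le2$. Let $\chi:T\to[0,1]$ be smooth, equal to one for $|\xi|\le1$ and to zero for $|\xi|\ge2$. Keep $\bar g$ and set
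$$\beta_\varepsilon(\theta)=(1-\chi(\xi))\beta(\theta)+\chi(\xi)(A\theta_0'+F\xi),\qquad\xi=(\theta-\theta_0)/\varepsilon .$$
As $\varepsilon\to0$, we have $A_\varepsilon\to A$, $\Pi_\varepsilon\to\Pi$, and $R_\varepsilon\to R$ uniformly. So the new environment is regular for small $\varepsilon$.

The equation $A\theta_0'+F\xi=A_\varepsilon\theta'$ is affine in $(\xi,\theta')$, and its linear part converges to a map from $T\times T$ onto $\mathbf 1^\perp$. It therefore has solutions $(\xi_\varepsilon,\theta'_\varepsilon)\to(0,\theta_0')$. For small $\varepsilon$, the pair $(\theta_0+\varepsilon\xi_\varepsilon,\theta_\varepsilon')$ is a conflict, since its value of $\Gamma$ tends to $\Gamma(b_0,\theta_0')$. It is nondegenerate because the derivative of $\beta_\varepsilon$ there is $F/\varepsilon$.

**Density for $S=2$.** Start from a regular $g$. We make arbitrarily small perturbations $\beta_2\to\beta_2+\psi$, keeping $\bar g$, and hence $\pi=\mathbb E[\theta_i]$, fixed.

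Let $a$ be the second row of $A$, and put $\zeta(\theta)=\beta_2(\theta)-a\cdot\theta$. A first perturbation, with $\int\theta^k\psi\bar g=0$ for all $k$, ensures $\zeta(\pi)\ne0$. Since $\rho_2=a\cdot\pi$, the function $\zeta$ has mean zero. So it has an interior zero $\theta^*\ne\pi$. With $w^*=w(\theta^*)$,
$$B(\theta^*)=\alpha\,\big(R_2'(w^*)-R_1'(w^*)\big),\qquad\alpha=\sum_k\theta^{*k}(v^k-w^*)a_k .$$

Consider these linear functionals of $\psi$:

1. its value and partial derivatives at $\theta^*$;
2. the $K$ integrals $\int\theta^k\psi\bar g$;
3. the integral of $\psi\bar g$ over $\{w\le w^*\}$;
4. if $K\ge3$, the integral of $\psi\bar g$ over the slice $\{w=w^*\}$.

They are linearly independent. To see this, test a vanishing combination first on functions supported off the slice, then on functions supported off $\theta^*$, and then on all functions. So small perturbations can move any one of them while fixing the others.

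Use group 2 to make $\alpha\ne0$, which implies that $a$ is not a multiple of $\mathbf 1$. Use group 1 to restore $\zeta(\theta^*)=0$ and to make the gradients of $\beta_2$ and $\zeta$ nonzero at $\theta^*$.

Next we arrange $R_2'(w^*)\ne R_1'(w^*)$. Let $G_s$ be the distribution function of $w_i$ given $s$, so that $R_s'=(n-1)G_s^{n-2}G_s'$.

- If $K\ge3$, raising functional 4 raises $G_2'(w^*)$ and lowers $G_1'(w^*)$, with each $G_s(w^*)$ fixed.
- If $K=2$ and $n\ge3$, raising functional 3 raises $G_2(w^*)$ and lowers $G_1(w^*)$, with each $G_s'(w^*)$ fixed.
- If $K=n=2$, the difference $R_2'(w^*)-R_1'(w^*)$ has the sign of $\beta_2(\theta^*)-\rho_2=a\cdot(\theta^*-\pi)$, which is already nonzero.

Thus $B(\theta^*)\ne0$. Choose $e\in T$ with $a\cdot e=1$ and $v\cdot e\ne0$. For $\theta$ near $\theta^*$, put $\theta'=\theta+\zeta(\theta)e$. Then $A\theta'=\beta(\theta)$, and $w(\theta')-w(\theta)=\zeta(\theta)\,v\cdot e$ takes both signs arbitrarily near $\theta^*$. By (3), one sign gives a conflict. It is nondegenerate because the gradient of $\beta_2$ is nonzero. ∎

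### A.10 Proof of Proposition 3

By (R3), there are $z,z'\in\ker A$ with $v\cdot z=0$, $ADz\ne0$ and $v\cdot z'=1$. Both are tangent to $\Theta$. Fix an equilibrium, let $\mathcal U(\theta)$ be the novice's payoff, and write $Q(\theta)=Q(\theta,m)$.

On any plane with directions $z$ and $z'$, the novice's belief is constant. So for $\theta,\tilde\theta\in\Theta$ in the same plane, optimality gives
$$\mathcal U(\tilde\theta)-\mathcal U(\theta)\ge AD(\tilde\theta-\theta)\cdot Q(\theta).$$
Hence $\mathcal U$ is Lipschitz on each planar section of $\Theta$. Almost everywhere on it, $\partial_z\mathcal U=ADz\cdot Q$ and $\partial_{z'}\mathcal U=ADz'\cdot Q$.

Let $\psi$ be smooth with compact support in the interior of $\Theta$, and put $X=(\partial_{z'}\psi)ADz-(\partial_z\psi)ADz'$. Integration by parts on each plane and Fubini's theorem give $\int_\Theta Q\cdot X=0$. Since $\partial_zw=0$ and $\partial_{z'}w=1$, integration by parts also gives
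$$\int_\Theta R(w(\theta))\cdot X\,d\theta=-\int_\Theta\psi\;ADz\cdot R'(w(\theta))\,d\theta .$$
By (R1) and $R(0)=0$, the continuous function $ADz\cdot R'$ is not identically zero. Fix $\psi$, independently of the equilibrium, so that the right side equals one.

Then $\int(R(w)-Q)\cdot X=1$ in every equilibrium. The Cauchy–Schwarz inequality and Lemma 6 give $1\le CL\int|X|^2$. ∎

### A.11 Proof of Proposition 4

For a prior $f$, let $h_k$ be the density of $\theta_j$ given $v_i=v^k$. Consider the priors for which $h_1,\dots,h_K$ are linearly independent and no $f(\cdot\mid\theta)$ lies in their span. This set is open, by compactness of $\Theta$.

To see that it is dense, approximate $f$ by a symmetric positive polynomial density of degree $N\ge2$. Adding a small multiple of $\theta_1\cdot\theta_2$ and renormalizing makes the matrix $(\mathbb E[\theta_1^k\theta_2^l])$ nonsingular, so the $h_k$ are independent. As in A.5, there are linearly independent polynomials $\psi_1,\dots,\psi_J$, with no common zero in $\Theta$, that are orthogonal to all polynomials of degree at most $N$. Add $\varepsilon\sum_l\psi_l(\theta_1)\psi_l(\theta_2)$ to $f$. The $h_k$ are unchanged, and every $f(\cdot\mid\theta)$ acquires a nonzero component orthogonal to them.

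For a prior in this set, choose continuous $\varphi_k$ with $\int\varphi_kh_l=1\{k=l\}$. By orthogonal projection and compactness, there is a finite set $\mathcal E$ of continuous functions, each orthogonal to all $h_k$, with $\max_{e\in\mathcal E}\int e\,f(\cdot\mid\theta)\ge1$ for every $\theta$.

Each bidder reports a type and selects a payment rule. Her bid $b$ is the reported interim value, and the higher bid wins. The first rule charges
$$\sum_k\big(v^k\,\mathbb P[w_j\le b\mid v_i=v^k]-bv^k+b^2/2\big)\varphi_k(\theta_j).$$
Against a truthful rival, a novice expects $bw(\theta)-b^2/2$ under this rule, so she is willing to report truthfully. The other rules, one for each $e\in\mathcal E$, charge the second-price payment plus $C_1-C_2e(\theta_j)$.

For large $C_1$, all novices prefer the first rule, whatever $C_2$ is. For $C_2$ large enough, all rational types prefer one of the other rules, under which truthful reporting is optimal. The resulting equilibrium is efficient. ∎

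## References

Bergemann, D., S. Morris, and S. Takahashi (2012): "Efficient Auctions and Interdependent Types," *American Economic Review*, 102(3), 319–324.

Crémer, J., and R. P. McLean (1988): "Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions," *Econometrica*, 56, 1247–1257.

Gizatulina, A., and M. Hellwig (2014): "Beliefs, Payoffs, Information: On the Robustness of the BDP Property in Models with Endogenous Beliefs," *Journal of Mathematical Economics*, 51, 136–153.

Heifetz, A., and Z. Neeman (2006): "On the Generic (Im)Possibility of Full Surplus Extraction in Mechanism Design," *Econometrica*, 74, 213–233.

Jehiel, P. (2005): "Analogy-Based Expectation Equilibrium," *Journal of Economic Theory*, 123, 81–104.

Jehiel, P., and K. Mierendorff (2021): "Auction Design with Data-Driven Misspecifications," arXiv:2107.00640.

Jehiel, P., and K. Mierendorff (2024): "Auction Design with Data-Driven Misspecifications: Inefficiency in Private Value Auctions with Correlation," *Theoretical Economics*, 19, 1543–1579.

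Jehiel, P., and B. Moldovanu (2001): "Efficient Design with Interdependent Valuations," *Econometrica*, 69, 1237–1259.

Miller, N. H., J. W. Pratt, R. J. Zeckhauser, and S. Johnson (2007): "Mechanism Design with Multidimensional, Continuous Types and Interdependent Valuations," *Journal of Economic Theory*, 136, 476–496.

Neeman, Z. (2004): "The Relevance of Private Information in Mechanism Design," *Journal of Economic Theory*, 117, 55–77.

Rochet, J.-C. (1987): "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context," *Journal of Mathematical Economics*, 16, 191–200.
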